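\documentclass{article}
\usepackage{times,amsmath,amsfonts,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\aK}{\alpha_{\mK}}
\newcommand{\DK}{D_{\mK}}
\newcommand{\E}{\mathbf{E}}

\title{A Simpler Proof of the $1/t^2$ Rate for the Frank-Wolfe Method\\ over Strongly-Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garber and Hazan showed that the Frank-Wolfe method has error $O(1/t^2)$ after $t$ iterations when the objective is smooth and strongly convex and the feasible set is strongly convex. Their proof and its later versions bound the gradient from below, derive a nonlinear recurrence with two regimes, and then solve that recurrence.

We give a proof that needs none of these three steps. We consider the point of the Frank-Wolfe segment at which the linearized objective has the same value as at the optimum. A short estimate on the position of this point, followed by completing a square, shows that the errors satisfy $h_{t+1}\le(1-\theta)h_t+C\theta^3$ for every $\theta\in[0,1]$. This inequality telescopes from the first iteration. The proof works in any norm, and its bound is smaller than the original one by a factor of more than $28$. The same estimate also covers the weaker assumption on the objective that Garber and Hazan considered.
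\end{abstract}

\section{Introduction}

The Frank-Wolfe method \cite{FW} minimizes a smooth convex function over a compact convex set by repeatedly moving towards a feasible point that minimizes the linearized objective. Its basic analysis is very short. The error $h_t$ after $t$ iterations satisfies
\begin{equation}\label{eq:quadratic}
h_{t+1}\le(1-\theta)h_t+O(\theta^2)\qquad\text{for all }\theta\in[0,1],
\end{equation}
and the choice $\theta=2/(t+2)$ gives the rate $1/t$; see \cite{Jaggi}.

Garber and Hazan \cite{GH} proved that the rate improves to $1/t^2$ if the objective and the set are both strongly convex, wherever the optimum lies. Examples of such sets are the $\ell_p$ and Schatten balls with $p\in(1,2]$. The known analysis of this faster rate is more involved, and it is natural to ask whether it can be brought to the form \eqref{eq:quadratic}.

We show that it can. Under the assumptions of Garber and Hazan, Eq.~\eqref{eq:quadratic} holds with $\theta^3$ in place of $\theta^2$, and the choice $\theta=3/(t+3)$ gives their theorem. The whole argument is in Section~\ref{sec:proof}, and it uses only the definitions.

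\subsection{Related Work}

The proof in \cite{GH} has four steps. Below, $x_t$ is the iterate and $p_t$ is the minimizer of the linearized objective.
\begin{enumerate}
\item Strong convexity of the set bounds the duality gap $(x_t-p_t)\cdot\nabla f(x_t)$ from below by a multiple of $\|\nabla f(x_t)\|_*\|p_t-x_t\|^2$. This is now called the \emph{scaling inequality}.
\item Strong convexity of the objective bounds $\|\nabla f(x_t)\|_*$ from below by a multiple of $\sqrt{h_t}$.
\item A step size proportional to $\|\nabla f(x_t)\|_*$ is examined. It may exceed $1$, so there are two cases, and the result is $h_{t+1}\le h_t\max\{1/2,\,1-M\sqrt{h_t}\}$ for a constant $M$.
\item This recurrence is solved by an induction with three cases, starting from a separate estimate of $h_1$ in terms of the diameter.
\end{enumerate}

The later proofs that we know of streamline and generalize this scheme. Xu and Yang \cite{XY} treat objectives with H\"olderian error bounds. Kerdreux, d'Aspremont and Pokutta \cite{KdP} treat uniformly convex sets, and put steps 1, 2 and 4 into separate lemmas (Lemmas 2.1, 2.9 and A.1 there). Their results are also presented in the monograph \cite{Braun}. Pe\~na \cite{Pena} gives an affine-invariant analysis, in which the recurrence is split into a linear phase and a sublinear phase. The sublinear phase can be handled quickly by tracking $h_t^{-1/2}$, as in \cite[Lemma 2.5]{Pokutta}. This shortens step 4, but steps 1--3 and the initial phase remain. Rates of order $1/t^2$ are also known for predetermined step sizes \cite{WKP,WPP}. Halbey et al.\ \cite{Halbey} showed that the exponent $2$ is optimal for the algorithm studied here. Table~\ref{tab:proofs} compares the closest analyses with ours.

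We borrow three ideas. First, our Lemma~\ref{lem:level} tests the optimality of $p_t$ against a perturbed midpoint, as step 1 of \cite{GH} does. It could also be deduced from the scaling inequality and H\"older's inequality. Second, looking for a point near $x_t$ that is as good as the optimum for the linearized objective is the idea behind the local linear optimization oracle that Garber and Hazan built for polytopes \cite{GHlocal}. Third, recurrences with a cubic error term, and the weights that make them telescope, are standard. They appear in Nesterov's analysis of conditional gradients with a strongly convex composite term \cite{Nesterov} and in the contracting-point methods of Doikov and Nesterov \cite{DN}.

Our contribution is the observation that the ordinary Frank-Wolfe segment already contains a suitable nearby point, and that using this point leads directly to the cubic recurrence.

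\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Reference & Recurrence for the error & How it is solved\\ \hline
Garber and Hazan \cite{GH} & nonlinear, two regimes & base estimate and three-case induction\\ \hline
Kerdreux et al.\ \cite{KdP} & nonlinear, two regimes & lemma on sequences\\ \hline
Pe\~na \cite{Pena} & nonlinear, two regimes & two phases and a lemma on sequences\\ \hline
this paper & linear, one regime & telescoping from $t=0$\\ \hline
\end{tabular}
\caption{Analyses of the Frank-Wolfe method that give the $1/t^2$ rate over strongly convex sets. The results of \cite{KdP,Pena} also apply in more general settings.}
\label{tab:proofs}
\end{table}

\section{Preliminaries}

\subsection{Smoothness and Strong Convexity}

Let $\E$ be a finite-dimensional real vector space with an inner product $x\cdot y$ and an arbitrary norm $\|\cdot\|$, which need not come from the inner product. Let $\mK\subset\E$ be nonempty, compact and convex, with diameter $\DK=\max_{x,y\in\mK}\|x-y\|$. Let $f:\E\to\mathbb{R}$ be differentiable. The constants $\beta_f,\alpha_f,\aK$ below are positive, and $[x,y]$ denotes the segment between $x$ and $y$.

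\begin{definition}[smooth function]
The function $f$ is $\beta_f$-smooth over $\mK$ if
\[
f(y)\le f(x)+(y-x)\cdot\nabla f(x)+\frac{\beta_f}{2}\|y-x\|^2\qquad\text{for all }x,y\in\mK.
\]
\end{definition}

\begin{definition}[strongly convex function]\label{def:function}
The function $f$ is $\alpha_f$-strongly convex over $\mK$ if
\[
f(y)\ge f(x)+(y-x)\cdot\nabla f(x)+\frac{\alpha_f}{2}\|y-x\|^2\qquad\text{for all }x,y\in\mK.
\]
\end{definition}

\begin{definition}[strongly convex set]\label{def:set}
The set $\mK$ is $\aK$-strongly convex if
\[
\gamma x+(1-\gamma)y+\gamma(1-\gamma)\frac{\aK}{2}\|x-y\|^2z\in\mK
\]
whenever $x,y\in\mK$, $\gamma\in[0,1]$ and $\|z\|=1$.
\end{definition}

\subsection{The Frank-Wolfe Algorithm}

We study Algorithm~\ref{alg:fw}, which is the version analyzed in \cite{GH}. Ties may be broken arbitrarily. We write $x^*$ for a minimizer of $f$ over $\mK$, and $h_t=f(x_t)-f(x^*)$.

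\begin{algorithm}[h]
\caption{Frank-Wolfe Algorithm}\label{alg:fw}
\begin{algorithmic}[1]
\STATE Start from any $x_0\in\mK$.
\FOR{$t=0,1,\dots$}
\STATE Choose $p_t\in\arg\min_{p\in\mK}\;p\cdot\nabla f(x_t)$.
\STATE Choose $\eta_t\in\arg\min_{\eta\in[0,1]}\;\eta(p_t-x_t)\cdot\nabla f(x_t)+\frac{\beta_f\eta^2}{2}\|p_t-x_t\|^2$.
\STATE Set $x_{t+1}=x_t+\eta_t(p_t-x_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The result that we reprove is the following.

\begin{theorem}[{Garber and Hazan \cite[Theorem 2]{GH}}]\label{thm:GH}
Let $f$ be $\beta_f$-smooth and $\alpha_f$-strongly convex over an $\aK$-strongly convex set $\mK$, and put $M=\frac{\sqrt{\alpha_f}\,\aK}{8\sqrt2\,\beta_f}$. Then Algorithm~\ref{alg:fw} guarantees
\[
h_t\le\frac{\max\{\frac92\beta_f\DK^2,\;18M^{-2}\}}{(t+2)^2}\qquad\text{for all }t\ge1.
\]
\end{theorem}

\subsection{Our Results}

Our proof gives a somewhat stronger statement.

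\begin{theorem}\label{thm:main}
Under the assumptions of Theorem~\ref{thm:GH},
\[
h_t\le\frac{54\,\beta_f^2}{\alpha_f\aK^2\,(t+1)(t+2)}\qquad\text{for all }t\ge1.
\]
\end{theorem}

Since $t+1\ge\frac23(t+2)$, this bound is at most $81\beta_f^2/(\alpha_f\aK^2(t+2)^2)$. On the other hand, $18M^{-2}=2304\,\beta_f^2/(\alpha_f\aK^2)$. Hence Theorem~\ref{thm:main} implies Theorem~\ref{thm:GH}.

Garber and Hazan also point out that their theorem holds under a condition on $f$ that is weaker than strong convexity. We recover this extension in Subsection~\ref{sec:relax}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

By smoothness, $h_{t+1}-h_t$ is at most the minimum in line 4 of the algorithm. Take any point $q=x_t+\lambda(p_t-x_t)$ of $[x_t,p_t]$ and any $\theta\in[0,1]$. Then $\eta=\theta\lambda$ is a candidate in that minimum, so
\begin{equation}\label{eq:step}
h_{t+1}\le h_t+\theta(q-x_t)\cdot\nabla f(x_t)+\frac{\beta_f\theta^2}{2}\|q-x_t\|^2 .
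\end{equation}

The standard $1/t$ analysis takes $q=p_t$. In the linear term it uses only that $p_t$ is at least as good as $x^*$. We therefore stop earlier on the segment, at the point that is \emph{exactly} as good as $x^*$. In a strongly convex set, this point is close to $x_t$ whenever $x^*$ is.

\begin{lemma}\label{lem:level}
Let $\mK$ be $\aK$-strongly convex, let $x\in\mK$ and $c\in\E$, and let $p\in\arg\min_{v\in\mK}v\cdot c$. For every $y\in\E$ with $p\cdot c\le y\cdot c\le x\cdot c$ there is a point $q\in[x,p]$ such that
\[
q\cdot c=y\cdot c\qquad\text{and}\qquad\|q-x\|^2\le\frac{4}{\aK}\|y-x\|.
\]
\end{lemma}

\begin{proof}
Translate so that $x=0$. If $y\cdot c=0$, take $q=0$. Otherwise $y\cdot c=\lambda\,p\cdot c<0$ for some $\lambda\in(0,1]$, and we take $q=\lambda p$. By Definition~\ref{def:set} with $\gamma=1/2$ and $z=y/\|y\|$, the point $v=\frac12p+\frac{\aK\|p\|^2}{8\|y\|}\,y$ lies in $\mK$. Hence
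\[
p\cdot c\;\le\;v\cdot c\;=\;\Big(\frac12+\frac{\aK\lambda\|p\|^2}{8\|y\|}\Big)\,p\cdot c .
\]
Since $p\cdot c<0$, the factor in parentheses is at most $1$. Thus $\|q\|^2\le\lambda\|p\|^2\le4\|y\|/\aK$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $C=2\beta_f^2/(\alpha_f\aK^2)$. Fix $t\ge0$ and let $r=\|x^*-x_t\|$. Definition~\ref{def:function} gives
\begin{equation}\label{eq:sc}
(x^*-x_t)\cdot\nabla f(x_t)\le-h_t-\frac{\alpha_f}{2}r^2\le0 .
\end{equation}
As $x^*\in\mK$, Lemma~\ref{lem:level} applies with $x=x_t$, $c=\nabla f(x_t)$, $p=p_t$ and $y=x^*$. Insert the resulting point $q$ into Eq.~\eqref{eq:step} and use Eq.~\eqref{eq:sc}. For every $\theta\in[0,1]$ we obtain
\begin{align*}
h_{t+1}&\le(1-\theta)h_t-\frac{\alpha_f\theta}{2}\,r^2+\frac{2\beta_f\theta^2}{\aK}\,r\\
&=(1-\theta)h_t+C\theta^3-\frac{\alpha_f\theta}{2}\Big(r-\frac{2\beta_f\theta}{\alpha_f\aK}\Big)^2
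\;\le\;(1-\theta)h_t+C\theta^3 .
\end{align*}
Choosing $\theta=3/(t+3)$ and multiplying by $(t+1)(t+2)(t+3)$ gives
\[
(t+1)(t+2)(t+3)\,h_{t+1}\le t(t+1)(t+2)\,h_t+27C .
\]
So the sequence $t(t+1)(t+2)h_t$ starts at $0$ and grows by at most $27C$ per iteration. It is therefore at most $27Ct$, which is the claim.
\end{proof}

The two regimes of the earlier proofs do not arise, because the step size $\theta\lambda$ is a product of two numbers in $[0,1]$ and never has to be truncated. The lower bound on the gradient is not needed, because the term $-\frac{\alpha_f}{2}r^2$ in Eq.~\eqref{eq:sc} absorbs the smoothness term directly. Note also that the step-size rule enters only through Eq.~\eqref{eq:step}, so the proof covers exact line search as well.

\section{Derivation of Previous Fast Rates and Extensions}

The other convergence results derived in \cite{GH} follow from the same method. Nothing in this section is needed for Theorems~\ref{thm:GH} and~\ref{thm:main}.

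Taking $\theta=0$ in Eq.~\eqref{eq:step} shows that $h_t=0$ implies $h_{t+1}=0$. When bounding $h_{t+1}$ we may therefore assume that $h_t>0$. We write $\|c\|_*=\max_{\|w\|=1}w\cdot c$ for the dual norm.

\subsection{The Linear Rate of Levitin and Polyak}

Let $\mK$ be $\aK$-strongly convex, and let $f$ be convex and $\beta_f$-smooth. Since $h_t>0$, we have $\nabla f(x_t)\ne0$. Choose a unit vector $w$ with $w\cdot\nabla f(x_t)=\|\nabla f(x_t)\|_*$, and let $y=x_t-h_tw/\|\nabla f(x_t)\|_*$ be the Polyak step from $x_t$. By the choice of $p_t$ and convexity,
\[
(p_t-x_t)\cdot\nabla f(x_t)\le(x^*-x_t)\cdot\nabla f(x_t)\le-h_t=(y-x_t)\cdot\nabla f(x_t)<0 .
\]
Lemma~\ref{lem:level} does not require $y\in\mK$, so it applies. Eq.~\eqref{eq:step} then gives, for all $\theta\in[0,1]$,
\begin{equation}\label{eq:polyak}
h_{t+1}\le(1-\theta)h_t+\frac{2\beta_f\theta^2}{\aK}\cdot\frac{h_t}{\|\nabla f(x_t)\|_*}.
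\end{equation}
If $\|\nabla f(x)\|_*\ge g>0$ on $\mK$, then $\theta=\min\{1,\aK g/(4\beta_f)\}$ yields $h_{t+1}\le(1-\theta/2)h_t$. This is the linear rate of Levitin and Polyak \cite{LP}.

\subsection{A Linear Rate when $x^*$ is in the Interior of the Set}

Let $f$ be $\beta_f$-smooth and $\alpha_f$-strongly convex. Suppose that $\mK$, which need not be strongly convex, contains the ball of radius $\rho>0$ around $x^*$. Put $r=\|x^*-x_t\|>0$. By Eq.~\eqref{eq:sc} and the choice of $p_t$, there is $\lambda\in(0,1]$ with
\[
(x^*-x_t)\cdot\nabla f(x_t)=\lambda(p_t-x_t)\cdot\nabla f(x_t)<0 .
\]
Comparing $p_t$ with the feasible point $x^*+\frac{\rho}{r}(x^*-x_t)$ shows that $(1+\rho/r)\lambda\le1$. Hence $q=x_t+\lambda(p_t-x_t)$ satisfies $\|q-x_t\|\le\DK r/\rho$. Now Eqs.~\eqref{eq:step} and~\eqref{eq:sc} give
\[
h_{t+1}\le(1-\theta)h_t+\frac{\theta r^2}{2}\Big(\frac{\theta\beta_f\DK^2}{\rho^2}-\alpha_f\Big).
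\]
The last term vanishes for $\theta=\alpha_f\rho^2/(\beta_f\DK^2)$, which is at most $1$ because $\alpha_f\le\beta_f$ and $\rho\le\DK$. This recovers the linear convergence result of Gu\'elat and Marcotte \cite{GM}.

\subsection{Relaxing the Strong Convexity of $f$}\label{sec:relax}

The weaker assumption considered in \cite{GH} is that $f$ is convex and
\begin{equation}\label{eq:PL}
\|\nabla f(x)\|_*\ge\sqrt{\frac{\alpha_f}{2}\big(f(x)-f(x^*)\big)}\qquad\text{for all }x\in\mK .
\end{equation}

\begin{theorem}\label{thm:PL}
Let $f$ be convex and $\beta_f$-smooth over an $\aK$-strongly convex set $\mK$, and assume Eq.~\eqref{eq:PL}. With $M$ as in Theorem~\ref{thm:GH}, Algorithm~\ref{alg:fw} guarantees
\[
h_t\le\frac{\max\{\frac92\beta_f\DK^2,\;6M^{-2}\}}{(t+2)^2}\qquad\text{for all }t\ge1 .
\]
\end{theorem}

\begin{proof}
As before, let $C=2\beta_f^2/(\alpha_f\aK^2)=M^{-2}/64$. Eqs.~\eqref{eq:polyak} and~\eqref{eq:PL}, followed by the AM-GM inequality, give
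\[
h_{t+1}\le(1-\theta)h_t+2\theta^2\sqrt{Ch_t}\le\Big(1-\frac{3\theta}{4}\Big)h_t+4C\theta^3 .
\]
For $t\ge1$ we may take $\theta=4/(t+3)$, and we get
\[
(t+1)(t+2)(t+3)\,h_{t+1}\le t(t+1)(t+2)\,h_t+4M^{-2}.
\]
By convexity, Eq.~\eqref{eq:step} with $t=0$, $q=p_0$ and $\theta=1$ gives $h_1\le\beta_f\DK^2/2$. Summing,
\[
t(t+1)(t+2)\,h_t\le3\beta_f\DK^2+4M^{-2}(t-1)\le t\max\{3\beta_f\DK^2,\;4M^{-2}\}.
\]
The theorem follows from $t+1\ge\frac23(t+2)$.
\end{proof}

\section{Conclusions and Open Problems}

The $1/t^2$ rate over strongly convex sets follows from the standard $1/t$ argument once $p_t$ is replaced by the point of $[x_t,p_t]$ that ties with $x^*$ in the linearized objective. Strong convexity of the set and of the objective are each used once, directly from their definitions. Together they turn the error term $\theta^2$ into $\theta^3$.

We close with two questions. The step size $\theta\lambda$ used in the analysis depends on $x^*$, so the proof relies on the algorithm optimizing its step. Is there an equally short proof for the predetermined step sizes of \cite{WKP,WPP}?

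The exponent of $t$ in Theorem~\ref{thm:main} cannot be improved \cite{Halbey}. The constant is proportional to the product of $\beta_f/\aK^2$ and the condition number $\beta_f/\alpha_f$. Is this linear dependence on the condition number necessary?

\end{document}
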